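# On the choice of the thresholds in a descent method for quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The threshold descent method accepts any feasible move whose gain exceeds the current threshold $\delta_l$, and lowers the threshold when no such move is left. We ask how fast the thresholds may decrease if all trajectories are to converge. We consider a real analytic objective on a compact sublevel set in dimension at least two, a quadratic moving cost that dominates its Hessian, and feasible sets containing balls of a fixed radius. For each such problem we give necessary and sufficient conditions on $\{\delta_l\}$ for convergence and for finite length of all trajectories. The critical order of decrease is the reciprocal of a Łojasiewicz exponent. Beyond it, any nonempty compact set of sufficiently degenerate solutions, adjacent to one component of the nearby level sets, is the limit set of the approximate solutions in some run. Finally, for coercive semialgebraic problems with costs of power type and the same kind of feasible sets, a sequence of thresholds always gives convergence if and only if $\log\delta_{l+1}/\log\delta_l\to1$.

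**Key words:** Quasi-equilibrium problems; threshold descent method; Łojasiewicz exponent; finite length; limit points

**MSC:** 90C33, 65K05, 32B20

## 1 Introduction

A generalized quasi-equilibrium problem asks for a state from which no feasible move lowers an objective $\mu$ by more than the cost $f$ of the move. The threshold descent method (TDM), introduced by Konnov [9] and extended by Bianchi, Konnov and Pini [4], looks for such a state by making arbitrary moves whose gain exceeds a threshold $\delta_l$. It produces a trajectory $\{z_k\}$ and, within it, a sequence $\{x_l\}$ of approximate solutions. Under mild assumptions the limit points of $\{x_l\}$ are solutions. Convergence of the whole trajectory is obtained in [4, 9] under a triangle inequality for the cost, which rules out the quadratic cost. In all these results $\{\delta_l\}$ is an arbitrary sequence decreasing to zero, and it is natural to ask whether its choice matters once the triangle inequality is lost.

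For quadratic costs, convergence of descent sequences is usually derived from the Łojasiewicz inequality [10, 11]. The results in [1, 2, 3], and their versions with variable coefficients [7, 14], rely on a relative error or angle condition that ties each step to the gradient. The threshold test imposes no such condition: a move may be much shorter than the gradient, or almost orthogonal to it. Stagewise estimates are available for direct search (see e.g. [8]), but there the steps have a prescribed length. Moreover, these results give sufficient conditions for classes of functions, and do not decide for a given function which parameters lead to convergence.

In this paper we decide this question for (TDM) when $\mu$ is real analytic, the cost is quadratic and dominates the Hessian of $\mu$, and all short moves are feasible (assumptions (A1)–(A4) below). Every infinite trajectory eventually stays in one component $U$ of a thin layer above a critical level. Let $\theta$ be the Łojasiewicz exponent of $\mu$ on $U$. We prove that all the trajectories descending to that level through $U$ have finite length if and only if
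$$\sum_l\delta_l^{1/(2\theta)}\big(\delta_{l+1}^{-1/2}-\delta_l^{-1/2}\big)<\infty .$$
The same condition characterizes their convergence when $\theta$ is the local exponent at infinitely many points. Otherwise the exact condition is $\delta_l=o(\delta_{l+1}^{\theta})$, unless $U$ shrinks to a single point. We also describe the possible limit sets of $\{x_l\}$.

Sufficiency is an adaptation of Łojasiewicz's length argument, and its main part holds in complete metric spaces. The main contribution is necessity, where both the function and the thresholds are prescribed. We combine almost horizontal moves along the level sets with proximal steps constructed backwards. The proof uses curves of nearly minimal gradient, as in Kurdyka [10], and a descending version of the bound on the geodesic diameter of subanalytic fibres (Teissier [15]).

Section 2 recalls the method and proves the sufficient condition. Section 3 treats analytic problems. In Section 4 we determine the thresholds that work for a whole class of relative optimization problems.

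## 2 The threshold descent method

Let $(X,d)$ be a metric space and let $\mu:X\to\mathbb R$ be continuous and bounded from below. Let $f:X\times X\to\mathbb R_+$ vanish on the diagonal, and let $D:X\rightrightarrows X$ satisfy $x\in D(x)$ for all $x$. We consider the problem
$$\text{find }x\in X:\quad f(x,y)+\mu(y)-\mu(x)\ge0\quad\forall y\in D(x).\tag{GQEP}$$
Define the *gain* of a move and the *gap* at a point by
$$G(x,y)=\mu(x)-\mu(y)-f(x,y),\qquad\gamma(x)=\sup_{y\in D(x)}G(x,y).$$
The solutions are the zeros of $\gamma$. Fix a sequence $\{\delta_l\}$ strictly decreasing to $0$.

**Method (TDM)** ([4, 9]). Start with $z_0=x_0\in X$, $k=0$, $l=1$.

*Step 1:* While some $y\in D(z_k)$ has $G(z_k,y)>\delta_l$, take any such $y$ as $z_{k+1}$ and increase $k$ by one.

*Step 2:* Put $x_l=z_k$, increase $l$ by one and return to Step 1.

Step 1 always ends, because $\mu$ is bounded from below. If $\{z_k\}$ is finite, its last point is a solution. We therefore reserve the word *trajectory* for an infinite sequence $\{z_k\}$ generated by the method. Its *length* is $\sum_kd(z_k,z_{k+1})$.

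**Definition 1.** A move $x\to y$ is *feasible* if $y\in D(x)$. It is a *best move* if, in addition, $G(x,y)=\gamma(x)>0$. A *$\delta$-chain* is a finite succession of feasible moves, each of gain larger than $\delta$.

**Lemma 1.** Along a trajectory, $x_l$ is the first point $z_k$ with $\gamma(z_k)\le\delta_l$. Moreover, an infinite sequence of feasible moves $z_k\to z_{k+1}$ is a trajectory provided that, for each $k$, one of the following holds:

i. $z_k\to z_{k+1}$ is a best move;

ii. there are $i\le k$ and $l$ such that $\gamma(z_i)\le\delta_l$ and $G(z_k,z_{k+1})>\delta_{l+1}$.

*Proof.* A move with threshold $\delta_l$ is available at $z$ exactly when $\gamma(z)>\delta_l$. By induction, the index in force when the method leaves $z_k$ is
$$l(k)=\min\{l:\ \delta_l<\min_{i\le k}\gamma(z_i)\}.$$
This gives the first assertion. In case i. the gain is $\gamma(z_k)>\delta_{l(k)}$. In case ii. we have $l(k)\ge l+1$, so the gain again exceeds $\delta_{l(k)}$. □

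**Definition 2.** The *order* of the thresholds is
$$\rho=\limsup_{l\to\infty}\frac{\log\delta_{l+1}}{\log\delta_l}\in[1,+\infty].$$

Let $p>1$, which will be the exponent of the cost, and let $q=p/(p-1)$. For $\theta\in(0,1)$ put
$$\sigma_l=\delta_l^{1/q},\qquad\tau_l=\sigma_l^{1/\theta}/\sigma_{l+1},$$
and consider the condition
$$\sum_l\sigma_l^{1/\theta}\Big(\frac1{\sigma_{l+1}}-\frac1{\sigma_l}\Big)<\infty.\tag{$S_\theta$}$$

**Lemma 2.** If $0<r<1/\theta$, the terms of this series for which $\sigma_{l+1}\ge\sigma_l^r$ have a finite sum. Furthermore,
$$\rho<1/\theta\ \Longrightarrow\ (S_\theta)\ \Longrightarrow\ \tau_l\to0\ \Longrightarrow\ \rho\le1/\theta .$$

*Proof.* Such a term is at most $\int_{\sigma_{l+1}}^{\sigma_l}u^{1/(r\theta)-2}\,du$, and the integrand is integrable at $0$. This proves the first assertion and the first implication. The $l$-th term equals $\tau_l-\sigma_l^{1/\theta-1}$, which gives the second implication. The third follows by taking logarithms in $\tau_l\le1$. □

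**Theorem 1.** Let $\{z_k\}$ be a trajectory and let $a$ be a limit point of $\{x_l\}$. Assume that:

i. $X$ is complete and $f(x,y)\ge\alpha\,d(x,y)^p$ for some $\alpha>0$;

ii. there are $C,r>0$ such that $\mu(x_l)-\mu(a)\le C\sigma_l^{1/\theta}$ for all large $l$ with $d(x_l,a)<r$;

iii. $(S_\theta)$ holds.

Then $\{z_k\}$ has finite length and converges to $a$.

*Proof.* Put $h_l=\mu(x_l)-\mu(a)\ge0$. A move $z\to z'$ made between $x_l$ and $x_{l+1}$ satisfies
$$\mu(z)-\mu(z')>\delta_{l+1}+\alpha\,d(z,z')^p\ge\alpha^{1/p}\sigma_{l+1}\,d(z,z').$$
Hence the length $\ell_l$ of this part of the trajectory satisfies
$$\ell_l\le\alpha^{-1/p}\,(h_l-h_{l+1})/\sigma_{l+1}.\tag{1}$$
If $m$ is large and $x_m,\dots,x_N\in B(a,r)$, summation by parts and ii. give
$$\sum_{l=m}^N\frac{h_l-h_{l+1}}{\sigma_{l+1}}\le\frac{h_m}{\sigma_m}+\sum_{l=m}^Nh_l\Big(\frac1{\sigma_{l+1}}-\frac1{\sigma_l}\Big)\le C\sigma_m^{1/\theta-1}+C\sum_{l\ge m}\sigma_l^{1/\theta}\Big(\frac1{\sigma_{l+1}}-\frac1{\sigma_l}\Big).$$
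Choose $m$ so that the last expression is less than $\alpha^{1/p}r/2$ and $d(x_m,a)<r/2$. By (1) and induction on $N$, all $x_l$ with $l\ge m$ lie in $B(a,r)$, and $\sum_{l\ge m}\ell_l\le r/2$. So the trajectory has finite length, and its limit is $a$. □

## 3 Convergence properties for analytic problems

Throughout this section we assume the following.

**(A1)** $X\subset\mathbb R^n$, $n\ge2$, is compact, convex and semialgebraic, $\mu$ is real analytic near $X$, and $\|\nabla^2\mu\|\le L$ on $X$.

**(A2)** $f(x,y)=\frac\lambda2|x-y|^2$ with $\lambda>L$.

**(A3)** There is $r_0>0$ such that $X\cap B(x,r_0)\subseteq D(x)$ for all $x\in X$.

**(A4)** The admissible starting points are those with $\mu(x_0)<M:=\min_{\partial X}\mu$.

For a coercive analytic function on $\mathbb R^n$, one may take as $X$ a large ball. Now $p=q=2$ and $\sigma_l=\sqrt{\delta_l}$. The letter $C$ denotes positive constants that may change from line to line.

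**Lemma 3.**

a. There are $c_1,c_2>0$ such that $c_1|\nabla\mu|^2\le\gamma\le c_2|\nabla\mu|^2$ on $\{\mu<M\}$.

b. If $G(x,y)>0$, then $\mu(y)\le\mu\le\mu(x)$ on the segment $[x,y]$.

c. If $y$ and $x=y+\nabla\mu(y)/\lambda$ belong to $X$ and $0<|x-y|<r_0$, then $x\to y$ is a best move.

*Proof.* a. The upper bound follows from $G(x,y)\le|\nabla\mu(x)||x-y|-\frac{\lambda-L}2|x-y|^2$. Fix $0<t\le1/(\lambda+L)$ with $t\max_X|\nabla\mu|<r_0$, and let $y=x-t\nabla\mu(x)$. As long as the segment from $x$ to $y$ stays in $X$, Taylor's formula gives $\mu\le\mu(x)<M$ on it. So it does not meet $\partial X$. Thus $y\in D(x)$, and $G(x,y)\ge t|\nabla\mu(x)|^2/2$.

b. The function $G(x,\cdot)$ is concave and vanishes at $x$. Hence it is nonnegative on the segment, and $\mu\le\mu(x)$ there. Suppose that the minimum of $\mu$ on the segment is less than $\mu(y)$. It is then attained at an inner point $w$, where the derivative along the segment vanishes. This gives $\mu(x)-\mu(y)<\mu(x)-\mu(w)\le\frac L2|x-y|^2$, contrary to $G(x,y)>0$.

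c. The strictly concave function $G(x,\cdot)$ has zero gradient at $y\ne x$. □

In particular, the solutions in $\{\mu<M\}$ are the critical points of $\mu$.

### 3.1 Moving near a critical level

*Definable* will mean globally subanalytic. Facts (T1)–(T3) below are standard (see [6]).

**(T1)** A definable subset of $\mathbb R$ is a finite union of points and intervals, whose number is bounded in a definable family. Definable families of nonempty sets have definable selections. A definable set has finitely many connected components, which are definable and definably path connected. A definable map on an open set is $C^1$ outside a definable set of lower dimension.

**(T2)** A definable function of $s>0$ has a convergent Puiseux expansion near $0$. So a positive one is asymptotic to $Cs^e$ with $e\in\mathbb Q$, and a bounded one has derivative $O(s^{\nu-1})$ for some $\nu>0$.

**(T3)** For small $\bar s$, a definable family $\{V_s\}_{0<s<\bar s}$ is definably homeomorphic, preserving $s$, to a product $(0,\bar s)\times V_*$. This can be done compatibly with finitely many definable subfamilies.

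Call a map $\psi:(0,\bar s)\times Q\to\mathbb R^n$, where $Q$ is a closed cube, *regular* if it is definable, bounded, and Lipschitz in the second variable uniformly in the first. The next fact is the $C^1$ case of the uniform Yomdin–Gromov parametrization of Pila and Wilkie [13, Corollary 5.2], with the charts extended by continuity to the closed cube.

**(T4)** If $\{V_s\}$ is a definable family of nonempty compact subsets of a bounded set, there are regular maps $\phi_1,\dots,\phi_N$ with $V_s=\bigcup_i\phi_i(s,Q)$ for all small $s$.

By the Łojasiewicz inequality [11], near each point $a$ we have $|\nabla\mu|\ge C|\mu-\mu(a)|^{e}$ for some $e\in(0,1)$. In particular $\mu$ has finitely many critical values on $X$. Let $c<M$ be one of them. Choose $\varepsilon\in(0,1)$ so that $c+\varepsilon<M$ and $(c,c+\varepsilon]$ contains no critical value.

**Definition 3.** A *collar* is a connected component $U$ of $\{x\in X:c<\mu(x)<c+\varepsilon\}$ whose *base* $K=\overline U\cap\{\mu=c\}$ contains a critical point. A trajectory *ends in* $U$ if $z_k\in U$ for all large $k$ and $\mu(z_k)\to c$.

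There are finitely many collars, and every trajectory ends in one of them. Indeed, $\mu(z_k)$ decreases strictly, the limit points of $\{x_l\}$ are critical by Lemma 3a, and Lemma 3b forbids jumps between components.

Fix a collar $U$. Call $h=\mu-c$ the *level*, and put $U_s=U\cap\{h=s\}$. Since $h:U\to(0,\varepsilon)$ is a proper submersion, each $U_s$ is nonempty, compact and connected. By (T2),
$$\min_{U_s}|\nabla\mu|\sim Cs^{\theta}\qquad(s\to0)$$
for a rational number $\theta$, the *exponent* of $U$. We have $\theta<1$ by the Łojasiewicz inequality, and $\theta>0$ because $K$ contains a critical point. For some $c_0>0$,
$$|\nabla\mu|\ge c_0h^\theta\quad\text{on }U.\tag{2}$$
For $a\in K$ define the *local exponent*
$$\theta(a)=\limsup_{U\ni x\to a}\frac{\log|\nabla\mu(x)|}{\log h(x)}\in[0,\theta],$$
and put $E=\{a\in K:\theta(a)=\theta\}$. By compactness $E\ne\emptyset$. By (T1), a ball centred at a point of $K$ meets $U_s$ for all small $s$.

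**Lemma 4.** For every regular map $\psi$ there are $C>0$ and $\nu\in(0,1]$ such that, for all small $s,s'$ and all $t,t'\in Q$,
$$|\psi(s,t)-\psi(s',t')|\le C\big(|t-t'|+|s^\nu-s'^\nu|\big).\tag{3}$$
In particular $\psi$ extends to $s=0$, and (3) remains valid.

*Proof.* Let $O$ be the set of interior points of the domain near which $\psi$ is $C^1$. Its complement has dimension at most $\dim Q$, so the section $O_s$ is dense in $Q$ for all small $s$. Together with the uniform Lipschitz condition, this shows that $\psi$ is jointly continuous for small $s$.

Let $v(s)=\sup_{t\in O_s}|\partial_s\psi(s,t)|\in[0,\infty]$. Choose definably $t(s)\in O_s$ with $|\partial_s\psi(s,t(s))|\ge\frac12\min\{v(s),1/s\}$. Both $t(s)$ and $\psi(s,t(s))$ are bounded. Hence (T2) and the chain rule give
$$|\partial_s\psi(s,t(s))|\le\Big|\frac d{ds}\psi(s,t(s))\Big|+C|t'(s)|=O(s^{\nu-1})$$
for some $\nu\in(0,1]$. Since $s^{\nu-1}=o(1/s)$, we get $v(s)=O(s^{\nu-1})$.

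For a dense set of $t$, the line $s\mapsto(s,t)$ has only finitely many points outside $O$. Integration along these lines gives (3) with $t=t'$ for such $t$. The Lipschitz condition in $t$ then gives (3) in general. □

**Lemma 5.** Let $\{V_s\}$ be a definable family of nonempty compact connected subsets of a bounded set. There are $\Lambda,\bar s>0$ with the following property. If $0<2s'\le s<\bar s$, $x\in V_s$ and $y\in V_{s'}$, there is a Lipschitz map $\zeta$ on $[s',s]$ such that
$$\zeta(s)=x,\qquad\zeta(s')=y,\qquad\zeta(u)\in V_u,\qquad|\zeta'(u)|\le\Lambda/u\ \text{ a.e.}$$

*Proof.* Take $\phi_1,\dots,\phi_N$ from (T4). Join $i$ and $j$ by an edge when $\phi_i(u,Q)\cap\phi_j(u,Q)\ne\emptyset$. By (T1) this graph does not depend on $u$ for small $u$. It is connected because $V_u$ is connected.

Take a path $i_1,\dots,i_m$ in the graph, with $m\le N$, $x\in\phi_{i_1}(s,Q)$ and $y\in\phi_{i_m}(s',Q)$. Let $s=u_0>\dots>u_m=s'$ be a geometric progression. Put $w_0=x$ and $w_m=y$, and for $0<k<m$ choose $w_k\in\phi_{i_k}(u_k,Q)\cap\phi_{i_{k+1}}(u_k,Q)$.

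On $[u_k,u_{k-1}]$ set $\zeta(u)=\phi_{i_k}(u,t(u))$, where $t(u)\in Q$ is affine in $\log u$ and is chosen so that $\zeta(u_k)=w_k$ and $\zeta(u_{k-1})=w_{k-1}$. Then $|t'(u)|\le N\operatorname{diam}Q/(u\log2)$, and (3) gives the bound. □

A *level path* is a continuous map $\zeta$ with $\zeta(u)\in U_u$ for all $u$ in an interval. Put $\kappa=1/(4\sqrt\lambda)$.

**Lemma 6.** Let $\delta=\sigma^2$ with $0<4\kappa\sigma<r_0$.

a. If $x,y\in X$, $\mu(x)-\mu(y)\ge2\delta$ and $|x-y|\le4\kappa\sigma$, then $x\to y$ is feasible and $G(x,y)>\delta$.

b. If $s-s'\ge2\delta$, a level path $\zeta$ on $[s',s]$ with Lipschitz constant $\kappa/\sigma$ contains a $\delta$-chain from $\zeta(s)$ to $\zeta(s')$.

*Proof.* In a. the cost is at most $\delta/2$. For b., divide $[s',s]$ into parts of length between $2\delta$ and $4\delta$ and apply a. □

To reach a prescribed point whatever the intermediate thresholds are, we construct best moves backwards. For $b\in U$ put $H(b)=h(b)+2|\nabla\mu(b)|^2/\lambda$.

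**Lemma 7.** There is $C>0$ such that, for all small $s$ and all $b\in U$ with $H(b)\le s$, a chain of best moves leads to $b$ from some $y\in U$ with $s/13\le h(y)\le s$. The polygonal line through this chain lies in $U$, and its points $w$ satisfy
$$h(b)\le h(w)\le s,\qquad|w-b|\le C\,h(w)^{1-\theta}.\tag{4}$$

*Proof.* Let $13s<\varepsilon$. Put $y_0=b$, $g_i=\nabla\mu(y_i)$ and $y_{i+1}=y_i+g_i/\lambda$, and continue while $h(y_i)\le s$.

Along $[y_i,y_{i+1}]$, as long as this segment stays in $X$, we have $|\nabla\mu|\le2|g_i|$, and the derivative of $h$ with respect to arc length is at least $(1-L/\lambda)|g_i|$. The increase of $h$ is at most $3|g_i|^2/(2\lambda)$, and over the whole segment it is at least $|g_i|^2/(2\lambda)$.

Thus $h\le H(b)\le s$ on the first segment. For $i\ge1$ we have $|g_i|^2\le4|g_{i-1}|^2\le8\lambda h(y_i)$, so $h\le13h(y_i)<\varepsilon$ on the segment starting at $y_i$. By induction, the segments never reach $\partial X$ and stay in $U$.

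By (2) the increments of $h$ are bounded away from zero. So there is a last index $i\ge1$ with $h(y_i)\le s$, and then $h(y_i)>s/13$. Take $y=y_i$. Again by (2), the derivative of $h$ along the polygonal line is at least $\frac12(1-L/\lambda)c_0h^\theta$. Integration gives (4). For small $s$ all the segments are shorter than $r_0$, so the moves $y_{j+1}\to y_j$, $j<i$, are best moves by Lemma 3c. □

**Lemma 8.** Let $\beta$ be a definable level path, defined for small $u>0$, with $|\beta(u)-a|=O(u^\nu)$. Let $\eta$ be rational with $0<\eta<\min\{\nu,1-\theta\}$. There is $\bar s>0$ with the following property. Suppose that $s<\bar s$, $0<\delta\le s^{2-\eta}$, and $b$ is a point of $\beta$ with $H(b)\le s/2$. Then one can go from $\beta(s)$ to $b$, within $U\cap\overline B(a,s^\eta)$, by a $\delta$-chain at levels at least $s/26$ followed by a chain of best moves.

*Proof.* Let $W=\{x\in U:\ h(x)<\bar s,\ |x-a|\le h(x)^\eta\}$. For small $\bar s$ it contains $\beta((0,\bar s))$. Let $V$ be the component of $W$ containing this curve. By (T3) we may assume that the sets $V_u=V\cap U_u$ are compact and connected.

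Apply Lemma 7 with $s/2$ in place of $s$. By (4), the points of the polygonal line satisfy
$$|w-a|\le Ch(w)^{1-\theta}+Ch(w)^\nu\le h(w)^\eta$$
if $\bar s$ is small. So the line lies in $W$, and hence in $V$. Its starting point $y\in V$ has $s/26\le h(y)\le s/2$.

Apply Lemma 5 to the bounded family $u^{-\eta}(V_u-a)$ and scale back. For small $s$ we obtain a level path $\zeta$ in $V$ from $\beta(s)$ to $y$ with
$$|\zeta'(u)|\le(\Lambda+1)u^{\eta-1}\le26(\Lambda+1)s^{\eta-1}.$$
Hence $|\zeta'|\sqrt\delta\le26(\Lambda+1)s^{\eta/2}$. After decreasing $\bar s$, Lemma 6b applies. □

### 3.2 Limit points

We use the convention $1/\infty=0$.

**Theorem 2.** Let (A1)–(A4) hold, let $U$ be a collar with base $K$, and let the thresholds have order $\rho$.

a. If a trajectory ending in $U$ has infinite length, in particular if $\{x_l\}$ does not converge, then every limit point $a$ of $\{x_l\}$ satisfies $\theta(a)\ge1/\rho$.

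b. Let $Z$ be any nonempty compact subset of $\{a\in K:\theta(a)>1/\rho\}$. There is a trajectory ending in $U$ such that the set of limit points of $\{x_l\}$ is $Z$ and the set of limit points of $\{z_k\}$ is $K$.

*Proof.* a. Suppose that $\theta(a)<\theta'<1/\rho$. Near $a$ we have $h^{\theta'}\le|\nabla\mu|$ in $U$, and Lemma 3a gives $|\nabla\mu(x_l)|\le C\sigma_l$. By Lemma 2, $(S_{\theta'})$ holds. So Theorem 1 gives finite length.

b. Choose $a_j\in Z$ and $w_j\in K$ whose sets of limit points are $Z$ and $K$, respectively. Let $\Lambda$ be given by Lemma 5 for the family $\{U_s\}$. We select increasing indices $l_j$, small levels $u_j$ and points $b_j\in U_{u_j}$ such that $H(b_{j+1})\le u_j/4$ and
$$|b_j-a_j|\le\frac1j,\qquad\operatorname{dist}(w_j,U_{u_j/2})\le\frac1j,\qquad\gamma(b_j)\le\delta_{l_j},\qquad\sigma_{l_j+1}\le\frac{\kappa u_j}{52\Lambda}.\tag{5}$$

To do so at step $j$, take a rational $\theta'$ with $1/\rho<\theta'<\theta(a_j)$. There are arbitrarily small levels $u$ for which some $b\in U_u\cap B(a_j,1/j)$ has $|\nabla\mu(b)|\le u^{\theta'}$. By (T1), this holds for all small $u$. For $u=(\delta_l/c_2)^{1/(2\theta')}$, such a point has $\gamma(b)\le\delta_l$, and $H(b)\to0$ as $l\to\infty$. Since $\rho>1/\theta'$, the ratio $\sigma_{l+1}/u$ tends to zero along a subsequence. A sufficiently large index of this subsequence serves as $l_j$.

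We now join $b_j$ to $b_{j+1}$. Lemma 7 gives a chain of best moves to $b_{j+1}$ from a point $y_j$ with $u_j/52\le h(y_j)\le u_j/4$. Two applications of Lemma 5 give level paths from $b_j$ to a point of $U_{u_j/2}$ within $1/j$ of $w_j$, and from there to $y_j$. Their Lipschitz constants are at most $52\Lambda/u_j\le\kappa/\sigma_{l_j+1}$. By Lemma 6b they contain $\delta_{l_j+1}$-chains. By Lemma 1, the concatenation of all these chains is a trajectory starting at $b_1$. It ends in $U$, and its set of limit points is $K$.

It remains to locate $x_l$. All points up to $y_j$ have level at least $u_j/52$. By (2) and Lemma 3a, their gap is at least $Cu_j^{2\theta}$. If $u_1$ is small, this exceeds $\delta_{l_j+1}=O(u_j^2)$. On the other hand, $\gamma(b_{j+1})\le\delta_{l_{j+1}}$. Hence, by Lemma 1, for $l_j<l\le l_{j+1}$ the point $x_l$ lies on the chain from $y_j$ to $b_{j+1}$. By (4) and (5),
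$$|x_l-a_{j+1}|\le Cu_j^{1-\theta}+1/(j+1)\to0 .$$
So the set of limit points of $\{x_l\}$ is $Z$. □

**Remark 1.** The two parts match for all but finitely many values of $\rho$. Indeed, let $e(a,r)$ be the Puiseux exponent of $s\mapsto\min\{|\nabla\mu(x)|:x\in U_s\cap\overline B(a,r)\}$. Only finitely many leading exponents occur in a definable family [12, Proposition 5.2], and $e(a,r)\to\theta(a)$ as $r\to0$. So $\theta(\cdot)$ takes finitely many values. If $1/\rho$ is not one of them, the limit sets of nonconvergent sequences $\{x_l\}$ in $U$ are *exactly* the compact subsets of $\{\theta(\cdot)>1/\rho\}$ with more than one point.

### 3.3 Convergence and finite length

If $K$ is a single point, every trajectory ending in $U$ converges to it. The next theorem settles all the other cases, including thresholds of the critical order $1/\theta$.

**Theorem 3.** Let (A1)–(A4) hold, let $U$ be a collar with exponent $\theta$, and let $\{\delta_l\}$ be any sequence of thresholds.

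a. All trajectories ending in $U$ have finite length if and only if $(S_\theta)$ holds.

b. Suppose that $E$ is infinite. Then all trajectories ending in $U$ converge if and only if $(S_\theta)$ holds. The same is true of the corresponding sequences $\{x_l\}$.

c. Suppose that $E$ is finite and $K$ is not a single point. Then all trajectories ending in $U$ converge if and only if $\tau_l\to0$, that is, $\delta_l=o(\delta_{l+1}^\theta)$.

*Proof.* **Sufficiency.** By (2) and Lemma 3a, $h(x_l)\le C\sigma_l^{1/\theta}$ for large $l$. Theorem 1 then gives sufficiency in a. and b.

In case c., (1) gives $\ell_l\le C\tau_l\to0$. So the set of limit points of the bounded sequence $\{x_l\}$ is connected. By Lemma 2, $1/\rho\ge\theta$. By Theorem 2a, either the trajectory has finite length or this connected set is contained in the finite set $E$. In both cases $\{x_l\}$ converges. Since $\ell_l\to0$, so does $\{z_k\}$.

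**Necessity.** We proceed in three steps.

*Step 1: paths of small gradient.* Put
$$P^m=\{x\in U:|\nabla\mu(x)|\le m\,h(x)^\theta\},\qquad E_m=\overline{P^m}\cap K .$$
If $m$ is large, $P^m$ meets $U_s$ for all small $s$. So it contains a definable level path $\beta$, which has a limit $a\in K$ as $s\to0$. In cases b. and c. we also need a regular map $\psi$, with $Q$ an interval and $\psi(s,t)\in U_s$.

In case b., we claim that, for a suitable $m$, $\psi$ can be chosen with values in $P^m$ and with $\psi(0,\cdot)$ injective. Let $a'\in E$ and $r>0$. The exponent $e(a',r)$ of Remark 1 satisfies $\theta(a')\le e(a',r)\le\theta$, so it equals $\theta$. Hence $\overline B(a',r)$ meets some $E_m$. It follows that the closure of $\bigcup_mE_m$ contains $E$, so this union is infinite. Being definable, it is uncountable, and therefore $E_m$ is infinite for some integer $m$.

Apply (T4) to the family $P^m\cap U_s$. By Lemma 4, $E_m=\bigcup_i\phi_i(0,Q)$, so some $\phi_i(0,\cdot)$ is not constant. Being continuous and definable, it is injective on some segment. The restriction of $\phi_i$ to this segment is the required map.

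In case c., we claim that $\psi$ can be chosen with $Q=[0,t_0]$, $\psi(s,0)=\beta(s)$, and $\psi(0,t)\ne a$ for all small $t>0$. Take $a'\in K\setminus\{a\}$ and a definable level path $\tilde\beta$ tending to $a'$. By (T3) and (T1) there is a definable family of paths in $U_s$ from $\beta(s)$ to $\tilde\beta(s)$. Parametrize them by arc length in the norm $\|\cdot\|_1$, and restrict them to $[0,t_0]$ with $t_0=|a-a'|/2$.

By (T1), each path consists of a bounded number of pieces on which all coordinates are monotone. Therefore the resulting map $\psi$ is definable and regular. Moreover, $[0,t_0]$ is covered by a bounded number of intervals on each of which $\psi(s,\cdot)$ is an isometry for $\|\cdot\|_1$. Passing to a sequence $s\to0$ along which the endpoints converge, we see that $\psi(0,\cdot)$ has the same property. This proves the claim.

*Step 2: the relevant stages.* Put $s_l=\big(\delta_l/(c_2m^2)\big)^{1/(2\theta)}$. By Lemma 3a,
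$$\gamma\le\delta_l\quad\text{on }P^m\cap U_{s_l},\tag{6}$$
and $s_l/\sigma_{l+1}$ is a constant multiple of $\tau_l$. Let $\nu$ be an exponent in (3) valid for $\beta$ and, when it is used, for $\psi$. Fix a rational $\eta$ with $0<\eta<\min\{\nu,1-\theta\}$, and let
$$J=\{l:\ \sigma_{l+1}\le s_l^{1-\eta/4}\}.$$
If $(1-\eta/4)/\theta<r<1/\theta$, then $\sigma_{l+1}\ge\sigma_l^r$ for all large $l\notin J$. By Lemma 2,
$$(S_\theta)\text{ fails}\quad\Longrightarrow\quad\sum_{l\in J}s_l/\sigma_{l+1}=\infty.\tag{7}$$

For $l\in J$ write $s=s_l$, $\sigma=\sigma_{l+1}$ and $\delta=\sigma^2$. As $l\to\infty$ in $J$,
$$\delta=o(s^{2-\eta}),\qquad\sigma=o(s^\theta),\qquad\sigma s^{\nu-1}\to0.\tag{8}$$
Also, $H(b)=O(\sigma^{1/\theta}+\sigma^2)=o(s)$ uniformly for $b\in P^m$ with $h(b)\le s_{l+1}$. So two operations are available for large $l\in J$.

*Landing.* Let $\hat\beta$ be $\beta$ or, in case b., one of the paths $\psi(\cdot,t)$. Suppose that $s/4$ is less than the number $\bar s$ given for $\hat\beta$ by Lemma 8. Then, for every $l'>l$, that lemma leads from $\hat\beta(s/4)$ to $\hat\beta(s_{l'})$ by a $\delta$-chain followed by best moves.

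*Sliding.* Let $\kappa'=\kappa/(8C)$, with $C$ the constant in (3) for $\psi$. If $|t-t'|\le\kappa's/\sigma$, there are $\delta$-chains from $\psi(s,t)$ to $\psi(s/2,t')$ and from $\psi(s/2,t)$ to $\psi(s/4,t')$. Indeed, consider the corresponding paths $u\mapsto\psi(u,t(u))$ with $t(u)$ affine. By (3) and (8) their Lipschitz constants are at most
$$C\big(4\kappa'/\sigma+(s/4)^{\nu-1}\big)\le\kappa/\sigma,$$
and Lemma 6b applies.

*Step 3: the trajectories.* In each case we choose large indices $l_1<l_2<\cdots$ in $J$ and points $b_j\in P^m\cap U_{s_{l_j}}$. We then go from $b_j$ to $b_{j+1}$ by $\delta_{l_j+1}$-chains and best moves. By (6) and Lemma 1, the result is a trajectory, and by Lemma 3b it stays in $U$. Below, $s,\sigma,\delta$ refer to $l=l_j$.

a. Suppose that $(S_\theta)$ fails. Let $\{l_j\}$ list the large elements of $J$, and put $b_j=\beta(s)$. Divide $[s/4,s]$ into an even number of equal parts, of length between $2\delta$ and $4\delta$, by points $s=u_0>u_1>\dots>u_{2N}=s/4$.

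For even $i$ put $v_i=\beta(u_i)$. For odd $i$ choose $v_i$ with $h(v_i)=u_i$ on the sphere of radius $2\kappa\sigma$ about $\beta(u_i)$. Such a point exists. Indeed, the sphere lies in $X$, and $\sigma=o(|\nabla\mu(\beta(u_i))|)$ by (2) and (8). So $h-u_i$ takes both signs on the sphere, which is connected because $n\ge2$.

By (3) and (8), $|\beta(u_i)-\beta(u_{i+1})|=O(s^{\nu-1}\delta)=o(\sigma)$. Hence
$$\kappa\sigma\le|v_i-v_{i+1}|\le3\kappa\sigma .$$
By Lemma 6a, the points $v_i$ form a $\delta$-chain from $b_j$ to $\beta(s/4)$. Its length is at least $3\kappa s/(16\sigma)$. We then land at $b_{j+1}$. By (7), the trajectory has infinite length.

b. Suppose that $(S_\theta)$ fails. For each $t\in Q$, let $\bar s(t)>0$ be given by Lemma 8 for the path $\psi(\cdot,t)$. By Baire's theorem there is $N$ such that $T=\{t:\bar s(t)>1/N\}$ is dense in a nondegenerate interval $I$.

Let $\{l_j\}$ list the large elements of $J$, with $s_{l_1}<1/N$. By (7), travelling back and forth in $I$, we can choose a nonconvergent sequence $t_j\in T\cap I$ with
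$$|t_{j+1}-t_j|\le\kappa's_{l_j}/\sigma_{l_j+1}.$$
Put $b_j=\psi(s,t_j)$. Slide to $\psi(s/2,t_{j+1})$, then to $\psi(s/4,t_{j+1})$, and land at $b_{j+1}$.

All points up to the start of the best moves of this landing have level at least $s/104$. By (2) and (8), their gap exceeds $\delta$. So $x_{l_{j+1}}$ lies on that chain of best moves, and Lemma 8 gives $|x_{l_{j+1}}-\psi(0,t_{j+1})|\le s^\eta\to0$. Since $\psi(0,\cdot)$ is continuous and injective, neither $\{x_l\}$ nor $\{z_k\}$ converges.

c. Suppose that $\tau_l\not\to0$. Choose large indices $l_j$ along which $s_l/\sigma_{l+1}$ is bounded away from zero. They belong to $J$. Fix a small $t>0$ such that $\psi(0,t)\ne a$ and $t\le\kappa's_{l_j}/\sigma_{l_j+1}$ for all $j$. Put $b_j=\beta(s)=\psi(s,0)$. Slide to $\psi(s/2,t)$, then to $\psi(s/4,0)=\beta(s/4)$, and land at $b_{j+1}$. The trajectory has the two distinct limit points $a$ and $\psi(0,t)$. □

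## 4 Application to relative optimization problems

In Konnov's model [9], $\varphi(x,y)$ is the utility of the state $y$ as estimated at $x$, and $c(x,y)$ is the expense of the move. As observed in [4], the resulting problem is (GQEP) with
$$\mu(x)=-\varphi(x,x),\qquad f(x,y)=c(x,y)-\big(\varphi(x,y)-\varphi(y,y)\big).$$
Since the utility is known only locally, its Łojasiewicz exponent will usually be unknown. We therefore ask which thresholds work for every problem in the following class, where no smoothness is required:

i. $X$ is a closed semialgebraic subset of some $\mathbb R^n$, and $\mu$ is continuous and semialgebraic, with compact sublevel sets;

ii. $f$ is continuous, and $\alpha|x-y|^p\le f(x,y)\le\alpha'|x-y|^p$ for some $p>1$ and $\alpha,\alpha'>0$;

iii. $D$ is lower semicontinuous and satisfies (A3).

**Theorem 4.** For a sequence of thresholds, the following are equivalent:

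a. $\log\delta_{l+1}/\log\delta_l\to1$;

b. for every problem satisfying i.–iii., every trajectory has finite length and converges to a solution;

c. $\{x_l\}$ converges in every run for every problem in which $X$ is a closed disc in the plane, $D\equiv X$, $\varphi(x,y)$ is a polynomial in $y$ alone, and $c(x,y)$ is a positive multiple of $|x-y|^2$.

*Proof.* a. ⇒ b. Let $a$ be a limit point of $\{x_l\}$, and extend $\mu$ by $+\infty$ outside $X$. By the nonsmooth Łojasiewicz inequality [5, Theorem 3.1], there are $C>0$ and $\theta\in(0,1)$ such that
$$|\mu(y)-\mu(a)|^\theta\le C\operatorname{dist}(0,\partial\mu(y))$$
for $y\in X$ near $a$, where $\partial$ is the limiting subdifferential. (If $0\notin\partial\mu(a)$, this follows from the closedness of its graph.) We may assume $\theta\ge1/q$.

Let $l$ be large, let $x_l$ be close to $a$, and put $r=\delta_l^{1/p}<r_0$. Since $\gamma(x_l)\le\delta_l$, we have $\mu\ge\mu(x_l)-(1+\alpha')\delta_l$ on $X\cap\overline B(x_l,r)$. Ekeland's principle gives a point $y$ with $|y-x_l|\le r/2$ that minimizes $\mu+2(1+\alpha')\sigma_l|\cdot-y|$ on this set. Hence $\operatorname{dist}(0,\partial\mu(y))\le2(1+\alpha')\sigma_l$, and
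$$\mu(x_l)-\mu(a)\le(1+\alpha')\sigma_l^q+\mu(y)-\mu(a)\le C\sigma_l^{1/\theta}.$$
Since $\rho=1$, Lemma 2 and Theorem 1 give finite length and convergence to $a$. The limit is a solution by [4, Lemma 2].

The implication b. ⇒ c. is immediate.

c. ⇒ a. Suppose that $\rho>1$. On the disc $|x|\le2$ take $\mu(x)=(|x|^2-1)^{2m}$, $\varphi(x,y)=-\mu(y)$ and $c(x,y)=\frac\lambda2|x-y|^2$ with $\lambda>L$. A thin annulus outside the unit circle is a collar. Its base is the circle, and $\theta(a)=1-1/(2m)$ at each point of it. For large $m$ this exceeds $1/\rho$, and Theorem 2b gives a nonconvergent sequence $\{x_l\}$. □

**Example 1.** Let $\omega\ge0$, $0<\delta_1<4^{-\omega}$ and $\delta_{l+1}=l^{2\omega}\delta_l^2$. All these sequences have order $2$, and for $p=2$ and $\theta=1/2$ we have $\tau_l=l^{-\omega}$. Let $X$ be a large disc, and let (A2)–(A4) hold.

For $\mu(x)=(|x|^2-1)^2$, both collars have $\theta=1/2$, and $E$ is the unit circle. By Theorem 3, all trajectories converge if and only if $\omega>1$.

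For the double well $\mu(v,w)=(v^2-1)^2+w^2$, all three collars have $\theta=1/2$. The only base that is not a point is the figure eight $\{\mu=1\}$, for which $E=\{0\}$. All trajectories converge if and only if $\omega>0$, while all have finite length if and only if $\omega>1$.

Now take $\delta_{l+1}=\delta_l^3$. By Theorem 2, in the first problem any Cantor subset of the circle is the limit set of some sequence $\{x_l\}$. In the second problem there is a run in which $x_l\to0$, while $\{z_k\}$ accumulates at every point of the figure eight.

**Remark 2.** We close with some comments on the scope of the results.

a. In the last run of Example 1, only one limit point of $\{z_k\}$ is a solution. So the conclusion of [4, Theorem 1] on the limit points of $\{x_l\}$ does not extend to $\{z_k\}$ for arbitrary thresholds. For the same reason, the last assertion of Theorem 1 in the arXiv version of [9] needs a further restriction if it is read as concerning all limit points of $\{z_k\}$.

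b. The divergent trajectories use the freedom left by Step 1. An infinite sequence of best moves is a trajectory for all thresholds. Under (A1)–(A4) with $D\equiv X$ it is a proximal sequence, and it converges by [2].

c. Theorems 2 and 3 are proved only under (A1)–(A4). We make no claim of necessity, for an individual problem, when the cost is not quadratic or the feasible sets do not contain balls.

## References

[1] Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16, 531–547 (2005)

[2] Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116, 5–16 (2009)

[3] Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods, Math. Program. 137, 91–129 (2013)

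[4] Bianchi, M., Konnov, I., Pini, R.: On a threshold descent method for quasi-equilibria, Optim. Lett. 17 (2023)

[5] Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17, 1205–1223 (2007)

[6] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures, Duke Math. J. 84, 497–540 (1996)

[7] Frankel, P., Garrigos, G., Peypouquet, J.: Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates, J. Optim. Theory Appl. 165, 874–900 (2015)

[8] Konečný, J., Richtárik, P.: Simple complexity analysis of simplified direct search, arXiv:1410.0390 (2014)

[9] Konnov, I.V.: A general class of relative optimization problems, Math. Methods Oper. Res. 93, 501–520 (2021); arXiv:2003.06243

[10] Kurdyka, K.: On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier 48, 769–783 (1998)

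[11] Łojasiewicz, S.: Une propriété topologique des sous-ensembles analytiques réels, in: Les Équations aux Dérivées Partielles, CNRS, Paris, 87–89 (1963)

[12] Miller, C.: Expansions of the real field with power functions, Ann. Pure Appl. Logic 68, 79–94 (1994)

[13] Pila, J., Wilkie, A.J.: The rational points of a definable set, Duke Math. J. 133, 591–616 (2006)

[14] Tao, M.: Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework, arXiv:2609.28306 (2026)

[15] Teissier, B.: Sur trois questions de finitude en géométrie analytique réelle, Acta Math. 151, 39–48 (1983)
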